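# A Hebbian Neuron with Two Scheduled Gains Extracts Any Principal Component of a Generic Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oja's normalized Hebbian neuron is studied with gains that are fixed in advance but may change sign. It is shown that if one synapse has a gain sequence of its own, the neuron can extract the $k$-th principal component, for any prescribed $k$. One schedule serves all independent, identically distributed inputs with a generic correlation matrix, under mild distributional assumptions. The error tends to zero with probability one, and is at most $t^{-1/2+o(1)}$ outside a set of times of density zero. All directions that can be learned in this way are characterized. For an intermediate component and generic bounded inputs with a density, no schedule of gains tending to zero has error $O(t^{-1/4-\varepsilon})$ at all times. The exponent $1/4$ is sharp.

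**Key words:** Neuron models – Principal components – Stochastic approximation – Ensemble control

## 1. Introduction

Linear neurons with Hebbian synapses have long served as models of feature extraction. Oja (1982) showed that one such neuron, with normalized junction strengths, tends to the first principal component of its input. The speed of this convergence is now well understood (Chou and Wang, 2019; Dey, 2026; Jain et al., 2016), and an anti-Hebbian rule gives the last component (Oja, 1992). The components in between are obtained with networks, in which a neuron finds the $k$-th component with the help of signals from $k-1$ others (Oja and Karhunen, 1985; Rubner and Tavan, 1989; Sanger, 1989). I know of no earlier rule by which a single neuron, storing only its junction strengths and a clock, finds an intermediate component of prescribed rank. This paper shows that Oja's equation can do so after a change in the gains alone.

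The neuron has $n\ge3$ inputs $\xi_i$, junction strengths $\mu_i$, and response

$$\eta=\sum_{i=1}^n\mu_i\xi_i. \tag{1}$$

Its learning equation is

$$\mu_i(t+1)=\frac{\mu_i(t)+\gamma_i(t)\eta(t)\xi_i(t)}{\{\sum_j[\mu_j(t)+\gamma_j(t)\eta(t)\xi_j(t)]^2\}^{1/2}}. \tag{2}$$

The gains $\gamma_i(t)$ are real numbers chosen before any input is seen. Oja's rule is the case of a common positive gain.

In Sec. 3 we show that two gain sequences, one for the first synapse and one for all the others, suffice to learn any prescribed principal component. The schedule does not depend on the input distribution. The inputs must be independent and identically distributed, with the mild regularity and the generic correlation matrix specified in Sec. 2. We also determine exactly which functions of the correlation matrix can be learned.

Sec. 4 contains the lower bounds, which concern intermediate components. For generic bounded inputs with a density, a common square-summable gain fails. For the same inputs, even $n$ separate gains tending to zero cannot make the fourth powers of the errors summable, and this exponent is sharp. Finally, no smooth time-invariant rule in Oja's general constrained class makes both signs of an intermediate eigenvector exponentially stable for all our inputs.

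The construction takes from ensemble control the idea of combining Lie brackets with polynomial approximation (Agrachev et al., 2016; Li and Khaneja, 2009; Zhang and Li, 2020). Stabilization by a prescribed time-varying gain is the subject of a problem of Brockett (1999). Closest in spirit is the work of Shugart and Altschuler (2025), who make gradient descent-ascent converge by asymmetric and sometimes negative step sizes. Here the unknown parameter is a whole matrix, seen only through noisy samples. The main algebraic step is to find brackets that commute *exactly* with this matrix, which is what gives the exponent $1/2$.

## 2. A Modification Law with Two Gains

Write $m=[\mu_1,\dots,\mu_n]^T$, $x=[\xi_1,\dots,\xi_n]^T$ and $D=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$. A *schedule* is a deterministic sequence $D(t)$ with $\|D(t)\|<1$ and infinitely many nonzero terms. It is a *two-gain schedule* if $\gamma_2(t)=\dots=\gamma_n(t)$ for all $t$.

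The inputs $x(t)$ are independent copies of $x$, and $C=E\{xx^T\}$. Let $\mathcal C$ be the set of symmetric matrices with eigenvalues $\lambda_1>\dots>\lambda_n>0$ whose unit eigenvectors $c_1,\dots,c_n$ all have nonzero first coordinate. This set is open and contains almost every positive definite matrix. An input is *admissible* if

- $C\in\mathcal C$ and $E\|x\|^4<\infty$, and
- either $x$ has a density or $\|x\|\le1$.

The second condition makes every matrix $I+D(t)x(t)x(t)^T$ invertible with probability one.

The normalization in (2) affects only the length of $m$. Up to a positive factor, $y=C^{1/2}m$ therefore obeys

$$y(t+1)=[I+X(t)]\,y(t),\qquad X(t)=C^{1/2}D(t)x(t)x(t)^TC^{-1/2}. \tag{3}$$

Let $e_1$ be the first coordinate vector, and put

$$A=C,\qquad b=C^{1/2}e_1,\qquad B=bb^T. \tag{4}$$

The choice $D=\gamma I$ gives $E\{X\}=\gamma A$, and $D=\gamma e_1e_1^T$ gives $E\{X\}=\gamma B$. On the average, then, the neuron can run either of two linear flows, forwards or backwards. The first flow alone favours an extreme eigenvector. The new behaviour comes from their commutators $[A,B]=AB-BA$ and the higher brackets.

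Let $\Omega$ be the set of all pairs $(A,b)$ with $A$ symmetric and $b,Ab,\dots,A^{n-1}b$ linearly independent. On $\Omega$ the eigenvalues of $A$ are simple, and (4) maps $\mathcal C$ into $\Omega$. Let $\mathfrak L$ be the real Lie algebra of matrix functions on $\Omega$ generated by $A$ and $B=bb^T$. For $G\in\mathfrak L$, write $G(C)$ for its value at the pair (4).

A matrix function $F$ on $\mathcal C$ is *equivariant* if $F(QCQ^T)=QF(C)Q^T$ for every orthogonal $Q$ with $Qe_1=e_1$. Every element of $\mathfrak L$ has this property.

**Lemma 1.** *Let $F$ be a continuous equivariant function on $\mathcal C$ with symmetric traceless values. On any compact subset of $\mathcal C$, $F$ is a uniform limit of elements $G\in\mathfrak L$. If $F(C)$ always commutes with $C$, these $G$ can be chosen to commute with $A$ on all of $\Omega$.*

*Proof.* Put

$$\beta=b^Tb,\quad e=\beta^{-1/2}b,\quad H=ee^T,\quad P=I-H,$$
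$$a=e^TAe,\quad v=PAe,\quad S=P(A-aI)P.$$

For $p\perp e$ write $p^\pm=pe^T\pm ep^T$. Then $B=\beta H$ and $A=aI+S+v^+$. For $p,q,r\perp e$, direct multiplication gives

$$[p^\pm,H]=p^\mp,\qquad [A,H]=v^-,\qquad [[A,p^-],H]=(Sp)^-, \tag{5}$$

$$[p^+,q^-]=2(p\cdot q)H-pq^T-qp^T, \tag{6}$$

$$[[p^-,q^-],r^-]=\{(p\cdot r)q-(q\cdot r)p\}^-, \tag{7}$$

$$[[p^+,q^-],r^+]=-\{2(p\cdot q)r+(q\cdot r)p+(p\cdot r)q\}^-. \tag{8}$$

*Step 1: multiplication by scalar functions.* Let $\mathcal V$ be the real vector space of functions $p\perp e$ on $\Omega$ with $p^-\in\mathfrak L$. By (5), $\beta v\in\mathcal V$. Also by (5), $p\in\mathcal V$ implies $\beta p^+\in\mathfrak L$, $\beta^2p\in\mathcal V$ and $\beta Sp\in\mathcal V$. Hence

$$u_i=(\beta S)^i\beta v\in\mathcal V\qquad(i\ge0).$$

By the definition of $\Omega$, the vectors $u_0,\dots,u_{n-2}$ form a basis of $e^\perp$ at every point.

Let $p,q,r\in\mathcal V$. By (7), the functions $\beta^2(p\cdot q)r$, $\beta^2(q\cdot r)p$ and $\beta^2(p\cdot r)q$ are congruent modulo $\mathcal V$. By (8), their sum with weights $2,1,1$ lies in $\mathcal V$. So each of them lies in $\mathcal V$. It follows that $\mathcal R\mathcal V\subset\mathcal V$, where $\mathcal R$ is the real algebra generated by $1$, $\beta^2$ and all $\beta^2u_i\cdot u_j$.

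Let $\mathfrak M$ be the real span of the functions $\beta p^+$ and $\beta[p^+,q^-]$ with $p,q\in\mathcal V$. Then $\mathfrak M\subset\mathfrak L$ and $\mathcal R\mathfrak M\subset\mathfrak M$.

*Step 2: two bases in $\mathfrak M$.* By (6), the elements

$$\beta u_i^+,\qquad \beta[u_i^+,u_j^-]\qquad(0\le i\le j\le n-2) \tag{9}$$

form a basis of the symmetric traceless matrices at every point of $\Omega$.

For the second basis, put $\Delta=\beta^2\det(\beta^2u_i\cdot u_j)_{0\le i,j\le n-2}$. This is a positive element of $\mathcal R$. The algebra $\mathcal R'=\mathcal R[1/\Delta]$ contains $\beta^{-2}$, all $u_i\cdot u_j$, and the entries $g^{ij}$ of the inverse Gram matrix of $u_0,\dots,u_{n-2}$.

Let $\mathfrak A$ be the $\mathcal R'$-span of $H$ and all $eu_i^T$, $u_ie^T$, $u_iu_j^T$. It is closed under matrix multiplication, and its traces lie in $\mathcal R'$. It contains

$$P=\sum g^{ij}u_iu_j^T,\qquad \beta S=\sum g^{ij}u_{i+1}u_j^T.$$

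So it contains $I$ and $\hat A=\beta(A-aI)=\beta S+u_0^+$.

Let $T\in\mathfrak A$ be symmetric and traceless. Averaging $T$ with its transpose and using (6), we obtain

$$T=\sum f_iu_i^++\sum f_{ij}[u_i^+,u_j^-],\qquad f_i,f_{ij}\in\mathcal R'.$$

Thus $\Delta^N\beta T\in\mathfrak M$ for large $N$. Apply this to the traceless parts of $\hat A,\dots,\hat A^{n-1}$. Since $A$ has simple eigenvalues, we get $n-1$ elements of $\mathfrak M$ that form, at every point, a basis of the traceless matrices commuting with $A$.

*Step 3: approximation.* Expand $F=\sum f_jT_j$ in the basis (9), or in the second basis if $F(C)$ commutes with $C$. The coefficients $f_j$ are continuous. They are invariant under $C\mapsto QCQ^T$ for orthogonal $Q$ fixing $e_1$, and so are the elements of $\mathcal R$. By the Stone–Weierstrass theorem, it remains to show that $\mathcal R$ separates the orbits of this compact group.

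Suppose that $C$ and $C'$ give the same values of $\beta$ and of all $u_i\cdot u_j$. Then there is an orthogonal $Q$ with $Qe=e'$ and $Qu_i=u_i'$ for all $i$. It follows that $Qb=b'$ and $QCQ^T=C'+sI$ for some real $s$. By (4),

$$b'^T(C'+sI)^{-1}b'=b^TC^{-1}b=1=b'^TC'^{-1}b'.$$

Both matrices are positive definite, so strict monotonicity in $s$ gives $s=0$. Finally, $Qe_1=QC^{-1/2}b=C'^{-1/2}b'=e_1$. ∎

The next lemma turns brackets into gains. A *word* is a product $\exp(s_LZ_L)\cdots\exp(s_1Z_1)$ with real exponents $s_i$ and each $Z_i$ equal to $A$ or $B$. Its *partial products* are obtained by deleting the factors after the $i$-th and replacing $s_i$ by a number between $0$ and $s_i$.

**Lemma 2.** *Let $G\in\mathfrak L$ and let $\nu\ge1$ be an integer. There are constants $K,d\ge1$ and words $W_N$, $N\ge1$, with at most $KN$ factors and exponents $|s_i|\le K$, such that the following holds for $(A,b)\in\Omega$ with $\|A\|,\|B\|\le\nu$.*

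*(a) $W_N$ is within $KN^{-1/d}$ of $\exp G$. Each partial product is within $KN^{-1/d}$ of $\exp(sG)$ for some $s\in[0,1]$.*

*(b) If $G$ commutes with $A$ on $\Omega$, then $\|W_N-\exp G\|\le KN^{-\nu}$.*

*Proof.* Write $G=G^{(1)}+\dots+G^{(d)}$, where $G^{(j)}$ is a homogeneous Lie polynomial of degree $j$. We use the theorem of Chow (1939) in this form: a connected Lie group is generated by the one-parameter subgroups of any set that generates its Lie algebra. Apply it to the free nilpotent group of step $d(\nu+1)$ on two generators. It gives a word $V_j$ whose formal power series agrees with $\exp G^{(j)}$ through degree $d(\nu+1)$.

Multiply all exponents of $V_j$ by $N^{-1/j}$. Then

$$V_j=\exp(G^{(j)}/N)+O(N^{-\nu-1}).$$

Put $V=V_d\cdots V_1$ and $W_N=V^N$. We have $V=\exp(G/N)+O(N^{-2})$, and the partial products of $V$ are $I+O(N^{-1/d})$. Telescoping gives $V^i=\exp(iG/N)+O(1/N)$ for $i\le N$, which proves (a).

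If $G$ commutes with $A$, the substitution $(A,b)\mapsto(\delta A,\delta^{1/2}b)$, $\delta>0$, shows that every $G^{(j)}$ does. As $A$ has simple eigenvalues, the $G^{(j)}$ commute with each other. Hence $V=\exp(G/N)+O(N^{-\nu-1})$, and telescoping gives (b). ∎

## 3. Asymptotic Analysis

Let $\theta(t)\in[0,\pi/2]$ be the angle between $m(t)$ and a target line. A schedule *learns* the line if, with probability one, $\theta(t)\to0$ for all $m(0)$ outside some hyperplane. The hyperplane may depend on the input sequence. It takes the place of the hyperplane excluded in Oja's theorem. By Fubini's theorem, almost every fixed $m(0)$ then gives convergence with probability one.

**Theorem 1.** *For every $1\le k\le n$ there are a two-gain schedule with $\|D(t)\|\le t^{-1+o(1)}$ and a set $\mathcal T$ of times of density one, both depending only on $n$ and $k$, with the following property. For every admissible input the schedule learns the line of $c_k$, and, with probability one and outside the same hyperplane,*

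$$\theta(t)\le t^{-1/2+o(1)}\qquad\text{as }t\to\infty\text{ in }\mathcal T.$$

The exponent $1/2$ is that of the eigenvectors of the full sample correlation matrix (Anderson, 1963). The second theorem gives the exact scope of the law.

**Theorem 2.** *Assign to every $C\in\mathcal C$ a line, with orthogonal projector $\Pi(C)$. Some two-gain schedule learns this line for every admissible input if and only if $\Pi$ is equivariant and is a pointwise limit of continuous matrix functions on $\mathcal C$.*

We need two lemmas. To *run* a word with $p$ steps per factor means to replace $\exp(sA)$ by $p$ steps with $D=(s/p)I$, and $\exp(sB)$ by $p$ steps with $D=(s/p)e_1e_1^T$. Let $U_t$ be the partial product reached after $t$ steps, and let $\Phi_t$ be the corresponding product of the random matrices $I+X$ in (3). Let $\sigma^2$ be the sum of $\|D\|^2$ over the run.

**Lemma 3.** *If $\sigma\le1$ and all $\|U_t\|,\|U_t^{-1}\|\le R$, then $E\max_t\|\Phi_t-U_t\|^2\le K\sigma^2$. The constant $K$ depends only on $R$ and the admissible input distribution.*

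*Proof.* Put $\bar X=E\{X(t)\}$, so that $U_{t+1}=\exp(\bar X)U_t$. The matrices $Y_t=U_t^{-1}\Phi_t$ satisfy

$$Y_{t+1}=(I+Z_t+R_t)Y_t,\qquad Z_t=U_{t+1}^{-1}(X(t)-\bar X)U_t.$$

Here $R_t$ is deterministic and of size $O(\|D(t)\|^2)$. The $Z_t$ are independent and centred, with $E\|Z_t\|^2=O(\|D(t)\|^2)$. In the Frobenius norm,

$$E\|Y_{t+1}\|^2\le(1+O(\|D(t)\|^2))\,E\|Y_t\|^2,$$

so these second moments are bounded. Now $Y_t-I=\sum_{s<t}Z_sY_s+\sum_{s<t}R_sY_s$. The maximum of the first sum has $L^2$ norm $O(\sigma)$ by Doob's inequality. That of the second has $L^2$ norm $O(\sigma^2)$ by the triangle inequality. ∎

The next lemma is a version of the classical Poincaré–Perron theorem.

**Lemma 4.** *Let invertible matrices $M_j$ tend to a symmetric positive definite $M$ whose largest eigenvalue is simple, with unit eigenvector $c$. Put $y_{j+1}=M_jy_j$. For $y_0$ outside a hyperplane, the angle between $y_j$ and the line of $c$ tends to zero. If*

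$$\delta_j:=\|(I-cc^T)M_jc\|=O(\varepsilon_j),\qquad \varepsilon_{j+1}/\varepsilon_j\to1,$$

*then this angle is $O(\varepsilon_j)$.*

*Proof.* Let $\kappa_1>\kappa_2$ be the two largest eigenvalues of $M$, and fix $\rho$ with $\kappa_2/\kappa_1<\rho<1$. Let $s_j$ be the tangent of the angle. For each $R$ and all large $j$,

$$s_j\le R\quad\text{implies}\quad s_{j+1}\le\rho s_j+2\delta_j/\kappa_1. \tag{10}$$

Since $\delta_j\to0$, every nonzero solution has either $s_j\to0$ or $s_j\to\infty$. In the first case $\|y_j\|^{1/j}\to\kappa_1$. In the second, $\limsup\|y_j\|^{1/j}\le\kappa_2$.

The first case occurs, since by invertibility we may prescribe $y_J=c$ for a large $J$. So the initial vectors of the second kind span a proper subspace. The rate follows from (10). ∎

*Proof of Theorem 1 and of sufficiency in Theorem 2.* We first choose $G_\nu\in\mathfrak L$ such that, for every $C\in\mathcal C$,

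$$G_\nu(C)\to F(C)=\kappa\,(cc^T-I/n), \tag{11}$$

where $\kappa=\kappa(C)>0$ and $c$ is a unit vector on the image of the target line under $C^{1/2}$.

For Theorem 1, apply Lemma 1 to $F=c_kc_k^T-I/n$ on compact sets exhausting $\mathcal C$. In this case every $G_\nu$ commutes with $A$.

For Theorem 2, let continuous functions $F_\nu$ tend to $\Pi$. Retract their values onto the Frobenius unit ball, symmetrize them, and average $Q^TF_\nu(QCQ^T)Q$ over the orthogonal $Q$ fixing $e_1$. The results are continuous and equivariant, and still tend to $\Pi$ by bounded convergence. Apply Lemma 1 to the traceless part of $C^{1/2}F_\nu C^{1/2}$, with error $1/\nu$ on the $\nu$-th compact set. This gives (11) with $\kappa=\operatorname{tr}(C\Pi)$.

*The schedule.* Let $K_\nu,d_\nu$ be the constants of Lemma 2 for $G_\nu$ and $\nu$. Divide time into epochs of lengths $\tau_j=\lceil e^{\sqrt j}\rceil$. Then $j=\tau_j^{o(1)}$, and $t=\tau_j^{1+o(1)}$ throughout epoch $j$. Let $\nu(j)$ be the largest $\nu\le j$ with

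$$K_\nu\le j,\qquad K_\nu\,\tau_j^{-1/(\nu d_\nu)}\le1/j.$$

Each fixed $\nu$ qualifies for all large $j$, so $\nu(j)\to\infty$. Put

$$N_j=\lceil\tau_j^{1/\nu(j)}\rceil=\tau_j^{o(1)},\qquad p_j=\lfloor\tau_j/(j^2N_j)\rfloor=\tau_j^{1-o(1)}.$$

At the start of epoch $j$, run the word $W_{N_j}$ belonging to $G_{\nu(j)}$, with $p_j$ steps per factor. Set $D=0$ for the rest of the epoch. Set $D=0$ also in the finitely many epochs where $\nu(j)$ is undefined or $p_j\le j$.

The run takes at most $\tau_j/j$ steps, so the times outside the runs form a set $\mathcal T$ of density one. During the run,

$$\|D\|\le j/p_j=\tau_j^{-1+o(1)},\qquad \sigma_j^2\le\bar\sigma_j^2:=j^3N_j/p_j=\tau_j^{-1+o(1)}.$$

*Convergence.* Fix an admissible input. For large $j$ we have $\|A\|,\|B\|\le\nu(j)$. By Lemma 2(a) and (11), the partial products of epoch $j$ are within $o(1)$ of the set $\{\exp(sF):0\le s\le1\}$. In particular, they and their inverses are bounded.

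Lemma 3 and Markov's inequality bound the probability that $\max_t\|\Phi_t-U_t\|>j\bar\sigma_j$ by $O(j^{-2})$. By the Borel–Cantelli lemma, with probability one,

$$\max_t\|\Phi_t-U_t\|\le j\bar\sigma_j=\tau_j^{-1/2+o(1)}\qquad\text{for all large }j. \tag{12}$$

The transition matrix $M_j$ of the whole epoch therefore tends to $\exp F$. Lemma 4 gives convergence to the line of $c$ at the ends of the epochs. Within an epoch, the transition matrix is within $o(1)$ of some $\exp(sF)$, which has $c$ as an eigenvector with eigenvalue at least one. So convergence holds at all times. The fixed map $C^{-1/2}$ changes angles by at most a constant factor, whence $\theta(t)\to0$.

*The rate in Theorem 1.* By Lemma 2(b) and (12),

$$M_j=\exp G_{\nu(j)}(C)+O(j/\tau_j)+O(j\bar\sigma_j).$$

The first term has $c_k$ as an exact eigenvector, however slowly (11) converges. So Lemma 4 applies with $\varepsilon_j=\tau_j^{-1/2+\varepsilon}$ for every $\varepsilon>0$. For $t\in\mathcal T$, the vector $m(t)$ equals its value at the end of the current epoch, and the rate follows. ∎

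*Proof of necessity in Theorem 2.* Take $x(t)=C^{1/2}g(t)$ with standard Gaussian $g(t)$. Take $m(0)$ uniform on the sphere and independent of the inputs. Put $F_t(C)=E\{m(t)m(t)^T\}$. At each given $C$, the vector $m(t)$ is a continuous function of $C$ with probability one, so $F_t$ is continuous by bounded convergence. It is equivariant, because an orthogonal $Q$ fixing $e_1$ commutes with every $D(t)$. If the schedule learns $\Pi$, then $F_t\to\Pi$ pointwise. ∎

The rank of the component may even be left to the data. Let $k(C)$ be the first index at which the gap $\lambda_k-\lambda_{k+1}$ is largest. Each set $\{C:k(C)=k\}$ is the intersection of an open set and a closed set, so its indicator is a pointwise limit of continuous functions. By Theorem 2, one fixed schedule finds the last component before the largest spectral gap.

## 4. Limits for Learning Rules with Constraints

The exceptional times in Theorem 1 cannot be removed, even if every synapse has its own gain and the schedule is designed for one known input distribution.

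**Theorem 3.** *Let $1<k<n$. Let $x$ be bounded and have a density. Suppose that $C$ has simple eigenvalues and that no eigenvector has a zero coordinate. Let $\theta(t)$ be the angle to the line of $c_k$, with $m(0)$ arbitrary.*

*(a) For every schedule with $D(t)\to0$, we have $\sum_t\theta(t)^4=\infty$ with probability one.*

*(b) For every schedule $D(t)=\gamma(t)I$ with $\sum\gamma(t)^2<\infty$, the probability that $\theta(t)\to0$ is zero.*

The end of the proof adapts the nonconvergence arguments of Pemantle (1990) and Brandière and Duflo (1996). The preceding part compares two independent neurons in order to cancel the action of unequal gains to first order.

*Proof.* Write $c=c_k$ and $\lambda=\lambda_k$. In this proof $y$ denotes the coordinate $y=m/(c\cdot m)-c\in c^\perp$, so that $\|y\|=\tan\theta$. The letter $K$ denotes various constants. For small $y$ and $D$, one step of (2) is a smooth map $y\mapsto\Psi(y,D,x)$. The part of $E\Psi-y$ that is linear in $D$ is

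$$V_D(y)=DC(c+y)-[c^TDC(c+y)]\,(c+y).$$

Write $D=\gamma I+D'$ with $\gamma=c^TDc$, and put $u=\lambda D'c\in c^\perp$. Since $c$ has no zero coordinate, $u$ determines $D'$ linearly, and every $u\in c^\perp$ occurs. We have $V_I(y)=(C-\lambda I)y$ exactly. Therefore

$$V_D(y)=\gamma(C-\lambda I)y+u+J(u)y+O(\|D\|\,\|y\|^2), \tag{13}$$

where $J(u)$ is a linear map of $c^\perp$ that depends linearly on $u$.

Put $\Gamma_t=\sum_{s<t}c^TD(s)c$. One of the inequalities $\Gamma_t\ge0$, $\Gamma_t\le0$ holds infinitely often. Accordingly, let $f$ be $c_1$ or $c_n$, and let $\kappa$ be its eigenvalue minus $\lambda$. Then $\kappa\Gamma_t\ge0$ on an infinite deterministic set $\mathcal I$ of times.

*A scalar recursion.* Run two neurons $y(t),y'(t)$ from $m(0)$, with the same schedule and independent inputs. Let $\mathcal F_t$ be their joint past. Put $\rho=\|y\|+\|y'\|$ and

$$z(y,y')=f^T\Big[I-J\Big(\frac{y+y'}2\Big)\Big](y-y').$$

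By (13), the derivative of $z$ along $(V_D(y),V_D(y'))$ is $\gamma\kappa z+O(\|D\|\rho^2)$, because the two terms $f^TJ(u)(y-y')$ cancel. Consider the smooth function

$$h=E\,z\big(\Psi(y,D,x),\Psi(y',D,x')\big)-e^{\gamma\kappa}z(y,y').$$

It vanishes at $D=0$, and its part linear in $D$ is $O(\|D\|\rho^2)$. It also vanishes at $y=y'$, since $z$ is antisymmetric. So the remainder of second order in $D$ is $O(\|D\|^2\rho)$. Altogether,

$$|h|\le K\|D\|(\rho^2+\|D\|^2).$$

The random increment of $z$ is

$$(f^TDx)(c\cdot x)-(f^TDx')(c\cdot x')+O\big(\|D\|(\rho+\|D\|)\big).$$

For $D\ne0$ we have $Df\neq0$. Since $x$ has a density, the variance of the leading terms is a positive definite quadratic form in the diagonal matrix $D$. Thus there is $\rho_0>0$ such that, whenever $\rho(t),\|D(t)\|\le\rho_0$, the variables $z_t=z(y(t),y'(t))$ satisfy

$$z_{t+1}=e^{\kappa(\Gamma_{t+1}-\Gamma_t)}z_t+\|D(t)\|(\zeta_t+r_t), \tag{14}$$

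$$|\zeta_t|\le K,\quad E\{\zeta_t|\mathcal F_t\}=0,\quad E\{\zeta_t^2|\mathcal F_t\}\ge1/K,\quad |r_t|\le K(\rho(t)^2+\|D(t)\|^2).$$

At all other times, and when $D(t)=0$, let $r_t=0$ and let $\zeta_t$ be an independent random sign, included in $\mathcal F_{t+1}$.

*The remainders.* Suppose that (a) fails. Then the event $\mathcal E$ that both neurons have $\sum\theta^4<\infty$ has positive probability. On $\mathcal E$ we have $\rho(t)\to0$ and $z_t\to0$, and the tails of $\sum\rho(t)^4$ and $\sum z_t^4$ are finite.

Whenever (14) holds, $z_{t+1}$ is bounded and $E\{z_{t+1}^4|\mathcal F_t\}\ge\|D(t)\|^4/K$. A series of uniformly bounded nonnegative adapted variables converges almost surely on the same event as the series of their conditional expectations. Hence $\sum\|D(t)\|^4<\infty$, and so $\sum r_t^2<\infty$ on $\mathcal E$.

Suppose instead that (b) fails. Let $\mathcal E$ be the event that both neurons have $\theta(t)\to0$, and use $z=f^T(y-y')$. As $V_I$ is exactly linear, (14) holds with $|r_t|\le K|\gamma(t)|$. Again $z_t\to0$ and $\sum r_t^2<\infty$ on $\mathcal E$.

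*The contradiction.* Put $a_i=\|D(i)\|e^{-\kappa\Gamma_{i+1}}$. If (14) holds from time $s$ on, then

$$e^{-\kappa\Gamma_t}z_t=w_s+\sum_{i=s}^{t-1}a_i\zeta_i+\sum_{i=s}^{t-1}a_ir_i,\qquad w_s=e^{-\kappa\Gamma_s}z_s. \tag{15}$$

Set $w_s=0$ if $\rho(s)>\rho_0$. The numbers $v_t=(\sum_{i=s}^{t-1}a_i^2)^{1/2}$ are nondecreasing and eventually positive.

Given $\mathcal F_s$, the variable $w_s+\sum a_i\zeta_i$ has second moment at least $w_s^2+v_t^2/K$. By Burkholder's inequality, its fourth moment is at most $K(w_s^2+v_t^2)^2$. The Paley–Zygmund inequality gives $\alpha>0$, independent of $s$ and $t$, such that

$$\Big|w_s+\sum_{i=s}^{t-1}a_i\zeta_i\Big|\ge2\alpha v_t \tag{16}$$

with conditional probability at least $\alpha$. By Fatou's lemma, (16) holds for infinitely many $t\in\mathcal I$ with conditional probability at least $\alpha$.

Let $\mathcal E_s$ be the part of $\mathcal E$ on which $\rho(i),\|D(i)\|\le\rho_0$ for all $i\ge s$ and $\sum_{i\ge s}r_i^2\le\alpha^2$. On $\mathcal E_s$, the last sum in (15) is at most $\alpha v_t$ in absolute value, while the left side tends to zero along $\mathcal I$. So (16) cannot hold there for infinitely many $t\in\mathcal I$. Hence

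$$\Pr(\mathcal E_s|\mathcal F_s)\le1-\alpha.$$

The events $\mathcal E_s$ increase to $\mathcal E$. For fixed $s_0$ we thus have $\Pr(\mathcal E_{s_0}|\mathcal F_s)\le1-\alpha$ for all $s\ge s_0$, and Lévy's zero–one law gives $\Pr(\mathcal E_{s_0})=0$. So $\Pr(\mathcal E)=0$, a contradiction. ∎

Part (a) excludes $\theta(t)=O(t^{-1/4-\varepsilon})$ for every $\varepsilon>0$. The exponent cannot be lowered.

**Theorem 4.** *Fix $\lambda_1>\dots>\lambda_n>0$. There is a two-gain schedule with $D(t)\to0$ that has the following property. For every admissible input with these eigenvalues for which $\lambda_i(e_1\cdot c_i)^2$ has a unique maximum, at $i=k$, the schedule learns the line of $c_k$, with $\theta(t)\le t^{-1/4+o(1)}$ as $t\to\infty$ through all times.*

The condition holds whenever $c_k$ is close to $e_1$. So for every $1<k<n$ there are inputs covered by both Theorem 3 and Theorem 4.

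*Proof.* Choose a real polynomial $\pi(s)=\sum\pi_ls^l$ with $\pi(1)=1$ and $\pi(e^{\lambda_j-\lambda_i})=0$ for all $i\ne j$. Computing in the eigenbasis of $A$ gives

$$G:=\sum_l\pi_l\,e^{-lA}Be^{lA}=\sum_i\lambda_i(e_1\cdot c_i)^2\,c_ic_i^T.$$

The word

$$V=\prod_le^{-lA}\exp(\pi_lB/N)\,e^{lA}$$

equals $\exp(G/N)+O(N^{-2})$. So $V^N=\exp G+O(1/N)$, and $V^N$ has $O(N)$ factors with bounded exponents. Each of its partial products is $e^{s'A}e^{sG}+O(1/N)$, with $s\in[0,1]$ and $s'$ bounded.

Use the epochs of Sec. 3. In each sufficiently late epoch $j$, run $V^N$ with $N=\lceil\tau_j^{1/4}\rceil$ and as many steps per factor as fit. Set $D=0$ at all other times. Then $\|D\|=O(\tau_j^{-3/4})$ and $\sigma_j^2=O(\tau_j^{-1/2})$.

As in (12), with probability one the transition matrices of the epoch are within $O(j\tau_j^{-1/4})$ of the matrices $e^{s'A}e^{sG}$. These have $c_k$ as an eigenvector, with eigenvalue bounded away from zero. Lemma 4, with $M=\exp G$ and $\varepsilon_j=j\tau_j^{-1/4}$, gives the rate at the ends of the epochs. The same estimate carries it to all times. ∎

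One may also ask whether a different increment or normalization could replace the schedule. The general constrained class of Oja (1982, Sec. 4) is contained in

$$\tilde m=m(t)+\gamma\varphi(m(t),x(t)),\qquad m(t+1)=\tilde m/\omega(\tilde m). \tag{17}$$

We allow any vector function $\varphi$ that is continuously differentiable in $m$, local or not. We take $\omega$ positive, positively homogeneous and continuously differentiable away from the origin. With $P_z=I-zz^T$, the averaged equation for the direction $z=m/\|m\|$ is

$$\dot z=E\{f(z,x)\},\qquad f(z,x)=\omega(z)P_z\,\varphi(z/\omega(z),x). \tag{18}$$

**Theorem 5.** *Suppose that, for every admissible input with finite support, $c_k$ and $-c_k$ are exponentially stable equilibria of (18). Then $k=1$ or $k=n$.*

The first step of the proof is a linearity argument familiar from the theory of identification functions (Osband, 1985).

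*Proof.* Let $z\ne\pm e_1$ be a unit vector with nonzero first coordinate. Let $\mathcal S$ be the open set of symmetric maps of $z^\perp$ with $k-1$ positive and $n-k$ negative eigenvalues, extended by $Sz=0$. For a dense set of $S\in\mathcal S$ and small $\varepsilon>0$, the matrix $C=I/(2n)+\varepsilon S$ lies in $\mathcal C$, has $c_k=\pm z$, and has trace less than one. Such a $C$ belongs to a finitely supported input in the unit ball, whose support may be made to contain any prescribed finite subset of the ball.

Change the probabilities of this input slightly, keeping their sum and $E\{(x\cdot z)P_zx\}$ fixed. Then $z$ is still the $k$-th eigenvector, so $E\{f(z,x)\}$ remains zero. By linear algebra, $f(z,x)$ is an affine function of $(x\cdot z)P_zx$ on the unit ball. Its constant term vanishes, because $z$ is an equilibrium. Thus

$$f(z,x)=T(z)\,(x\cdot z)P_zx$$

for a linear map $T(z)$ of $z^\perp$. Locally $T(z)$ is determined by the values of $f$ at finitely many $x$, so it is continuously differentiable in $z$.

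The averaged field is $T(z)P_zCz$, and its Jacobian at the equilibrium $z$ is $\varepsilon T(z)S$. Stability gives $\operatorname{tr}(T(z)S)<0$ on a dense subset of $\mathcal S$. A nonzero linear functional that is nonpositive on an open set is negative there, so the inequality holds on all of $\mathcal S$.

If $1<k<n$, then $\mathcal S$ contains a traceless map together with all its orthogonal conjugates. Their average is zero, which contradicts the inequality. ∎

## 5. Discussion

By Theorem 1, a layer of $n$ neurons with no connections between them can carry out a complete principal component analysis of an admissible input. The signals that neurons exchange in earlier networks are replaced by predetermined modulation of plasticity, which carries no information about the data.

Each departure from Oja's setting is needed. Theorem 3(b) shows that one square-summable gain is not enough. Theorem 5 shows that a different time-invariant constrained rule is no substitute. Negative gains are also necessary. With nonnegative inputs and gains, positive junction strengths stay positive, whereas $c_2,\dots,c_n$ all have entries of both signs when the entries of $C$ are positive.

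The results are asymptotic. The schedules of Sec. 3 come from an approximation theorem, and their constants, which depend on $n$ and $C$, have not been estimated. They are not proposed as practical algorithms. They also use the explicit normalization (2), and I have not treated Oja's unconstrained form of the rule. Theorem 4 requires the eigenvalues to be known and restricts the eigenvectors. Whether one schedule can attain the exponent $1/4$ at all times for every admissible input remains open.
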